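# Asymptotic reduction of the modified Fletcher–Reeves method to steepest descent on quadratics with Hessian norm at most one

Claude

*Autonomous unpublished manuscript*

**Abstract** The modified Fletcher–Reeves (MFR) method of Zhang, Zhou and Li obtains descent by multiplying the gradient by a parameter $\theta_k$, which equals one under exact line search. We ask what becomes of this parameter under their Armijo-type line search. Suppose that the objective is a strictly convex quadratic with Hessian norm at most one, that the line search constants are small, and that the first gradient is not an eigenvector. We prove that, in every dimension, $\theta_k$ converges to an eigenvalue $\lambda$ of the Hessian and the search direction becomes the steepest descent direction. Moreover, $\|g_k\|\sim C(1-\lambda)^kk^{-\nu}$, where $\nu$ is an explicit function of $\lambda$ and the larger eigenvalues present in the first gradient. We also show that the bound on the Hessian cannot be replaced by any larger constant.

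**Mathematics Subject Classification** 90C30 · 65K05 · 47B36

## 1 Introduction

Let $f:R^n\to R$ be a smooth function with gradient $g$, and consider the problem of minimizing $f$ without constraints. The MFR method of Zhang, Zhou and Li [16] sets $x_{k+1}=x_k+\alpha_kd_k$, where $d_0=-g_0$ and

$$d_k=-\theta_kg_k+\frac{\|g_k\|^2}{\|g_{k-1}\|^2}\,d_{k-1},\qquad \theta_k=\frac{d_{k-1}^T(g_k-g_{k-1})}{\|g_{k-1}\|^2}.\tag{1.1}$$

Whatever the steplengths are, $g_k^Td_k=-\|g_k\|^2$. Under exact line search $\theta_k=1$, and on a strictly convex quadratic the method is the linear conjugate gradient method. The main theorem of [16] concerns an Armijo-type line search and gives $\liminf\|g_k\|=0$. It does not say where $\theta_k$ goes, or whether the second term of (1.1) remains useful.

Limiting directions are a classical subject for methods with exact line search. Akaike [1] proved that steepest descent on a quadratic ends by alternating between two directions. Forsythe [7] conjectured the same for restarted conjugate gradients, and Colbrook, Stepaniants and Townsend [2] recently gave a proof for restart length two. Without restarts, Crowder and Wolfe [3] and Powell [10] showed that a wrong initial direction usually leaves only linear convergence. Worst-case rate bounds for the Fletcher–Reeves (FR) method were derived by Das Gupta et al. [6].

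Less is known when the steplength is not adapted to the direction. Global convergence results were given by Sun and Zhang [13] and Dai [4]. The closest work we know is that of Wang and Ye [15], who study the FR method with a fixed steplength. On quadratics they bound the gradient by the Chebyshev rate times a factor depending on the conditioning of the past gradients. We know of no description of the limiting directions, or of the exact rate, for the method of [16].

In this paper we give such a description for strictly convex quadratics whose Hessian $A$ satisfies $\|A\|\le1$, when the line search constants are small. Larger Hessians are allowed if the Rayleigh quotient of $g_0$ is small enough; see Assumption A. Let $\lambda_1<\dots<\lambda_n$, $n\ge2$, be the eigenvalues present in $g_0$. We prove that every step is a unit step and that, for some $m<n$,

$$\theta_k=\lambda_m+O(k^{-1}),\qquad \frac{\|d_k+g_k\|}{\|g_k\|}=O(k^{-1/2}),\qquad \|g_k\|\sim C(1-\lambda_m)^kk^{-\nu},$$

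where

$$\nu=\frac{(1-\lambda_m)(2-\lambda_m)}{\lambda_m}\sum_{j>m}\frac1{\lambda_j(\lambda_j-\lambda_m)}.\tag{1.2}$$

When $\|A\|\le1$, steepest descent with the same line search has $\|g_k\|\sim C'(1-\lambda_1)^k$. So if $m=1$, all that the conjugate gradient term gains is a power of $k$. We have $m=1$ whenever the Rayleigh quotient of $g_0$ is below $\lambda_2$, in particular for $n=2$. We also have $m=1$ for almost every admissible pair of initial gradient and initial direction. We do not prove this for almost every $x_0$ with $d_0=-g_0$.

The proof uses a quantity that decreases whenever $\theta_k$ changes, followed by a rigidity theorem for orbits on which $\theta_k$ is constant. The quadratic forms and integrals in Section 2 are modelled on those for geodesics and billiards on an ellipsoid [8,9]. The rigidity theorem follows the tradition of Borg-type theorems for Jacobi matrices, which are proved by trace formulas [11,14]. We derive the identities that we need directly.

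Section 2 states the algorithm and two identities. Section 3 proves convergence of the directions, including a local version for nonquadratic functions. Section 4 obtains the rate. Section 5 discusses the index $m$ and shows that the bound on the Hessian is sharp.

## 2 Algorithm

The following method is Algorithm 1 of [16].

**Algorithm 1** (MFR method with Armijo-type line search)

*Step 0* Fix $\delta_1,\rho\in(0,1)$, $\delta_2>0$ and $x_0$. Set $k=0$.

*Step 1* Stop if $g_k=0$. Otherwise form $d_k$ from (1.1).

*Step 2* Let $\alpha_k$ be the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$ such that
$$f(x_k+\alpha d_k)\le f(x_k)+\delta_1\alpha g_k^Td_k-\delta_2\alpha^2\|d_k\|^2.\tag{2.1}$$

*Step 3* Set $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one and return to Step 1.

When $\theta_k\neq0$, the direction (1.1) is $\theta_k$ times the Dai–Yuan direction [5]. This scale matters here because the first trial step is fixed.

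Let $f(x)=\frac12x^TAx$ with $A$ positive definite. The iterates stay in the Krylov space of $A$ and $g_0$. Restricting to that space, we may take

$$A=\operatorname{diag}(\lambda_1,\dots,\lambda_n),\qquad 0<\lambda_1<\dots<\lambda_n,$$

with no component of $g_0$ equal to zero. If $n=1$ the method is steepest descent, so we assume $n\ge2$.

Put $v_k=g_k/\|g_k\|$ and $p_k=-d_k/\|g_k\|$. The state $S_k=(v_k,p_k)$ lies in the manifold

$$\mathcal M=\{(v,p):\|v\|=1,\ v^Tp=1\}.$$

On $\mathcal M$ define

$$J=p^TAp,\qquad Y=v^TAp,\qquad b=\|v-Ap\|,\qquad W=Je^{1-Y}.$$

We write $J_k=J(S_k)$, and similarly for other functions of the state. If $\alpha_k=1$ and $b_k\ne0$, then $\theta_{k+1}=J_k$, $\|g_{k+1}\|=b_k\|g_k\|$ and $S_{k+1}=TS_k$, where $T(v,p)=(v^+,p^+)$ is given by

$$bv^+=v-Ap,\qquad p^+=Jv^++bp.\tag{2.2}$$

A superscript $+$ always means evaluation at $TS$. Let $E_j=(e_j,e_j)$, where $e_j$ is the $j$th coordinate vector. If $\lambda_j<1$, then $\pm E_j$ are fixed points of $T$.

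**Lemma 2.1** *If $b\neq0$, then*
$$J^+=J(1+Y^+-Y).\tag{2.3}$$
*Hence $W^+\le W$, with equality only if $J^+=J$ and $Y^+=Y$.*

*Proof* From (2.2) we obtain
$$J^+=JY^++b\,p^TAp^+=J\bigl(Y^++b(Ap+bv^+)^Tv^+\bigr)=J(Y^++b\,v^Tv^+),$$
and $b\,v^Tv^+=1-Y$. With $t=J^+/J$, it follows that $W^+/W=te^{1-t}$. This is less than one unless $t=1$. ∎

For a real number $z$ that is not an eigenvalue, put $R=(zI-A)^{-1}$ and
$$G=v^TRv,\qquad M=v^TARp,\qquad U=p^TARp,\qquad \tilde M=b(v^+)^TARp.$$
We use the scalar analogue of (2.2),
$$b\xi^+=\xi-z\eta,\qquad \eta^+=J\xi^++b\eta.\tag{2.4}$$
This linear map has determinant one. The pair $w_j=(v_j,p_j)$ of $j$th components satisfies (2.4) with $z=\lambda_j$. Finally, let
$$P_j=v_jp_j,\qquad Q_j=p_j^2+\sum_{l\ne j}\frac{\lambda_l(v_jp_l-v_lp_j)^2}{\lambda_j-\lambda_l}-JP_j.$$

**Lemma 2.2** *If $b\ne0$ and (2.4) holds, then*
$$\begin{aligned}
&U\xi^2-(J+2M)\xi\eta+zG\eta^2\\
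&\quad=U(b\xi^+)^2+(J-2\tilde M)(b\xi^+)\eta+zb^2G^+\eta^2\\
&\quad=U^+(\xi^+)^2-(J+2M^+)\xi^+\eta^++zG^+(\eta^+)^2.
\end{aligned}\tag{2.5}$$
*Moreover,*
$$Q_j^+-Q_j=-(J^+-J)P_j^+.\tag{2.6}$$

*Proof* Since $AR=zR-I$, (2.2) gives
$$\tilde M=M+J-zU,\qquad b^2G^+=G-2M+zU-J,$$
$$M^+=\tilde M+J(zG^+-1),\qquad U^+=b^2U+2J\tilde M+J^2(zG^+-1).$$
Substituting $\xi=b\xi^++z\eta$, and then $b\eta=\eta^+-J\xi^+$, yields (2.5).

Both substitutions have determinant one, so the three forms have the same discriminant. Thus
$$(zGU-M^2)^+-(zGU-M^2)=J(M^+-M).$$
At $z=\lambda_j$ the residue of $M$ is $\lambda_jP_j$. The pole of $zGU-M^2$ there is at most simple, with residue
$$\lambda_j\Bigl(P_j^2+\sum_{l\ne j}\frac{\lambda_lv_j^2p_l^2+\lambda_jv_l^2p_j^2-2\lambda_lP_jP_l}{\lambda_j-\lambda_l}\Bigr)=\lambda_j(Q_j+JP_j),$$
where we used $\|v\|=1$. Comparing residues gives (2.6). ∎

## 3 Convergence of the directions

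Let $L=\max\{1,\lambda_n\}$. Note that $J_0=Y_0=g_0^TAg_0/\|g_0\|^2$. We work under the following assumption.

**Assumption A**

(1) The line search constants satisfy $\delta_1+\delta_2/\lambda_1\le1/2$.

(2) $J_0<1$ and $LJ_0e^{1-J_0}<1$.

If $\lambda_n\le1$, then (2) holds automatically, because $J_0<\lambda_n$. With the values $\delta_1=10^{-3}$ and $\delta_2=10^{-8}$ used in [16], condition (1) holds when $\lambda_1\ge2.1\times10^{-8}$.

For $0<c<1$ define
$$\mathcal U=\{S\in\mathcal M:LJ<1,\ LW<1\},\qquad \mathcal K_c=\{S\in\mathcal M:LJ\le1,\ LW\le c\}.$$
Condition (2) says that $S_0\in\mathcal U$.

**Lemma 3.1** *The set $\mathcal K_c$ is a compact subset of $\mathcal U$ on which $0<b<2$, and $T\mathcal K_c\subset\mathcal K_c$. Under Assumption A(1), the unit step satisfies (2.1) strictly at every state in $\mathcal U$.*

*Proof* Compactness follows from $\lambda_1\le\lambda_1\|p\|^2\le J$. Let $s=\sqrt{LJ}$ and $h(s)=s^2e^{1-s}$. Since $|Y|\le\|Ap\|\le s$, we have $|b-1|\le s$, and (2.2) gives $s^+\le s^2+bs$. Therefore
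$$h(s)\le LW,\qquad s^+\le s+2s^2.\tag{3.1}$$
The function $h$ is at least one on $[1,3]$. On $\mathcal K_c$ we thus have $s<1$, so $0<b<2$ and $s^+<3$. By Lemma 2.1, $h(s^+)\le LW^+\le c$, which forces $s^+<1$.

For $\alpha=1$, inequality (2.1) reads
$$J/2+\delta_1+\delta_2\|p\|^2\le1.\tag{3.2}$$
It holds strictly on $\mathcal U$, since $J<1$ and $\|p\|^2\le J/\lambda_1$. ∎

By Lemma 2.1, $J$ is constant along every limiting orbit. The next two lemmas concern an arbitrary orbit $\{S_k\}$ of $T$ in $\mathcal K_c$ with $J_k\equiv\omega$. Note that $L\omega<1$. Along such an orbit, every solution of (2.4) satisfies
$$\omega z\,\xi_k=(1+b_{k-1}^2)\xi_k-b_k\xi_{k+1}-b_{k-1}\xi_{k-1},\qquad k\ge1.\tag{3.3}$$

**Lemma 3.2** *Let $z>\lambda_n$. Along an orbit in $\mathcal K_c$ with $J_k\equiv\omega$, either all solutions of (2.4) are bounded, or there is a solution with $\xi_k\xi_{k+1}<0$ for all $k$.*

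*Proof* By (2.5), the form $U_k\xi_k^2-(\omega+2M_k)\xi_k\eta_k+zG_k\eta_k^2$ is constant along each solution, and its discriminant $D$ is independent of $k$. The numbers $G_k$ and $U_k$ are positive and bounded. If $D<0$, the forms are uniformly positive definite, so all solutions are bounded.

Suppose that $D\ge0$. Take a nonzero real solution on which the form vanishes. The Cauchy–Schwarz inequality and $0\prec AR\prec zR$ give
$$M^2<zGU\le(\omega/2+M)^2,\qquad \tilde M^2<zb^2G^+U\le(\omega/2-\tilde M)^2.$$
As $\omega>0$, these inequalities imply $\omega+2M>0$ and $\omega-2\tilde M>0$. The vanishing of the first two forms in (2.5) now gives $\xi_k\eta_k>0$ and $\xi_{k+1}\eta_k<0$. ∎

The following rigidity statement is the main step.

**Lemma 3.3** *The closure of an orbit in $\mathcal K_c$ with $J_k\equiv\omega$ contains $E_m$ or $-E_m$ for some $m$, and $\omega=\lambda_m$.*

*Proof* We divide the proof into four steps.

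*Step (i): a limit measure.* Let $B_N$ be the $N\times N$ lower bidiagonal matrix with diagonal entries $1$ and subdiagonal entries $-b_0,\dots,-b_{N-2}$. Put $H_N=B_NB_N^T$. This matrix is tridiagonal, with diagonal $1,1+b_0^2,\dots,1+b_{N-2}^2$ and off-diagonal entries $-b_k$. Its determinant is one and its eigenvalues lie in $(0,9]$.

Pass to a subsequence of $N$ along which the normalized eigenvalue counting measures converge weakly to a measure $\mu$, and
$$\frac1N\sum_{k<N}b_k^2\to\beta,\qquad \frac1N\sum_{k<N}(b_k^2-\beta)^2\to V,\qquad \prod_{k<N}b_k^{2/N}\to\gamma>0.$$
The identity $b^2(v^+)^TA^{-1}v^+=v^TA^{-1}v-2+J$ shows that the products $b_0\cdots b_{N-1}$ are bounded. Hence $\gamma\le1$. The traces of $H_N$ and $H_N^2$ show that $\mu$ has mean $1+\beta$ and variance $V+2\beta$. Let $t^*=\max\operatorname{supp}\mu$.

*Step (ii): a trace inequality.* For $\operatorname{Im}\zeta>0$ define, with the principal logarithm,
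$$\Phi(\zeta)=\exp\int\log(t-\zeta)\,d\mu(t),\qquad \Psi(\zeta)=-\Phi(\zeta)-\frac\gamma{\Phi(\zeta)}.$$
Then $\operatorname{Im}\Phi<0$. The corner entry of $(H_N-\zeta I)^{-1}$ has modulus
$$\frac{b_0\cdots b_{N-2}}{|\det(H_N-\zeta I)|}\le\frac1{\operatorname{Im}\zeta}.$$
Taking $N$th roots gives $|\Phi|\ge\sqrt\gamma$. Therefore $\Psi$ is bounded on bounded sets, and
$$\operatorname{Im}\Psi=(1-\gamma/|\Phi|^2)\,|\operatorname{Im}\Phi|\ge0.\tag{3.4}$$
Both functions extend analytically, with real values, across $R\setminus[0,t^*]$, and at infinity
$$\Psi(\zeta)=\zeta-1-\beta-\frac{V/2+\beta-\gamma}{\zeta}+O(\zeta^{-2}).$$
By the Herglotz representation theorem,
$$\Psi(\zeta)=\zeta-1-\beta+\int_0^{t^*}\frac{\tau(t)\,dt}{t-\zeta},\qquad \int_0^{t^*}\tau(t)\,dt=\frac V2+\beta-\gamma,$$
where $\tau(t)=\pi^{-1}\operatorname{Im}\Psi(t+i0)\ge0$.

For $\zeta<0$ we have $\Phi(\zeta)=\lim\det(H_N-\zeta I)^{1/N}\ge1\ge\sqrt\gamma$, so $\Psi(\zeta)\le-1-\gamma$. Letting $\zeta\uparrow0$ gives $\int\tau(t)t^{-1}dt\le\beta-\gamma$. Consequently,
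$$\frac V2\le\int_0^{t^*}\Bigl(1-\frac1t\Bigr)\tau(t)\,dt.\tag{3.5}$$

*Step (iii): $\tau=0$ almost everywhere beyond $1$.* Let $1<t<t^*$ and $z=t/\omega$, so that $z>\lambda_n$.

Suppose that (2.4) has a solution of alternating sign. Let $H_N'$ be $H_N$ without its first row and column. By (3.3), the entrywise absolute value of $H_N'$ maps the positive vector $(|\xi_1|,\dots,|\xi_{N-1}|)$ to at most $t$ times itself. So $H_N'$ has spectral radius at most $t$. By interlacing, $H_N$ has at most one eigenvalue above $t$, which contradicts $t<t^*$.

Lemma 3.2 therefore shows that all solutions are bounded. For the solution with $(\xi_0,\eta_0)=(1,\omega)$, the recurrence (3.3) gives $\det(H_N-tI)=b_0\cdots b_{N-1}\xi_N$. Hence the functions $u_N(t)=N^{-1}\log|\det(H_N-tI)|$ satisfy
$$\limsup u_N(t)\le\log\sqrt\gamma,\qquad 1<t<t^*.$$

Put $u(\zeta)=\int\log|y-\zeta|\,d\mu(y)$. For any interval $I\subset(1,t^*)$, the function $y\mapsto\int_I\log|y-t|\,dt$ is continuous. Weak convergence and Fatou's lemma give
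$$\int_Iu=\lim\int_Iu_N\le|I|\log\sqrt\gamma.$$
Thus $u\le\log\sqrt\gamma$ almost everywhere on $(1,t^*)$. Since $u$ is upper semicontinuous and $|\Phi|=e^u\ge\sqrt\gamma$ in the upper half-plane, we get $|\Phi(t+i0)|=\sqrt\gamma$ at these points. By (3.4), $\tau$ vanishes there.

*Step (iv): conclusion.* Inequality (3.5) now gives $V=0$. So there are arbitrarily long runs of indices on which $b_k$ is arbitrarily close to $q=\sqrt\beta$. By compactness, the closure of the orbit contains an orbit with $J\equiv\omega$ and $b\equiv q$. On this new orbit, (3.3) becomes
$$v_{k+1,j}+v_{k-1,j}=2c_jv_{k,j},\qquad c_j=\frac{1+q^2-\omega\lambda_j}{2q}>0.$$
The numbers $c_j$ are distinct and the sequences are bounded. Hence $v_{k,j}$ tends to zero if $c_j>1$, and is constant if $c_j=1$. If $c_j<1$, it is a sinusoid of frequency $\arccos c_j\in(0,\pi/2)$.

The squares of these sinusoids oscillate with distinct frequencies in $(0,\pi)$. Since $\sum_jv_{k,j}^2=1$, all their amplitudes vanish. Thus $v_k$ converges to $e_m$ or $-e_m$ for some $m$. From $Ap_k=v_k-qv_{k+1}$ and $v_k^Tp_k=1$, we see that $p_k$ has the same limit. Finally, $\omega=J(\pm E_m)=\lambda_m$. ∎

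We next describe $T$ near a fixed point $E_m\in\mathcal U$. The case of $-E_m$ is symmetric. Write
$$\lambda=\lambda_m,\qquad q=1-\lambda,\qquad \sigma_j=\lambda_j-\lambda,\qquad \varepsilon=\sum_{j\ne m}\|w_j\|^2.$$
The pairs $w_j$, $j\ne m$, are local coordinates on $\mathcal M$. We have $v_m,p_m=1+O(\varepsilon)$, $J=\lambda+O(\varepsilon)$ and $b=q+O(\varepsilon)$. Therefore
$$w_j^+=(T_j+O(\varepsilon))w_j,\qquad T_j=\frac1q\begin{pmatrix}1&-\lambda_j\\ \lambda&q^2-\lambda\lambda_j\end{pmatrix}.\tag{3.6}$$
The matrix $T_j$ has determinant one and trace $2-\lambda\sigma_j/q$. This trace is positive because $\lambda\lambda_j<1$.

For $j<m$, the matrix $T_j$ is hyperbolic. For $j>m$, its trace is $2\cos\phi_j$, where the angles $\phi_j\in(0,\pi/2)$ are distinct. For these $j$ introduce polar coordinates by
$$v_j=r_j\cos\psi_j,\qquad \lambda_jp_j=r_j\bigl(\cos\psi_j-q\cos(\psi_j+\phi_j)\bigr).\tag{3.7}$$
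In these coordinates $T_j$ is the rotation by $\phi_j$.

**Lemma 3.4** *Near $E_m$, for $j>m$,*
$$Q_j=\kappa_jr_j^2(1+O(\varepsilon)),\qquad \kappa_j=\frac{q^2\sin^2\phi_j}{\lambda_j\sigma_j}>0.$$

*Proof* The definition of $Q_j$ gives
$$\sigma_jQ_j=\lambda_jp_j^2+\lambda v_j^2-\lambda(2+\sigma_j)v_jp_j+O(\varepsilon r_j^2).$$
Put $\hat v=r_j\cos(\psi_j+\phi_j)$, so that $\lambda_jp_j=v_j-q\hat v$. Then $\lambda_j$ times the quadratic part equals
$$q^2(v_j^2+\hat v^2-2v_j\hat v\cos\phi_j)=q^2r_j^2\sin^2\phi_j.\qquad∎$$

**Lemma 3.5** *Let $S_k\in\mathcal K_c$ and $\sum_k\|S_{k+1}-TS_k\|<\infty$. Then $S_k$ converges to $E_m$ or $-E_m$ for some $m$.*

*Proof* The function $W$ is Lipschitz on $\mathcal K_c$, so Lemma 2.1 shows that $W_k$ converges. The set $\Lambda$ of limit points of $\{S_k\}$ is compact, $T\Lambda\subset\Lambda$, and $W$ is constant on $\Lambda$. Hence $J$ and $Y$ are constant along each orbit in $\Lambda$.

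By Lemma 3.3, each such orbit has a point $\pm E_m$ in its closure. The value $W(\pm E_m)=\lambda_me^{1-\lambda_m}$ determines $m$, because $\lambda_m<1$. Thus $J=Y=\lambda_m$ on all of $\Lambda$, with a single index $m$.

Fix $S=(v,p)\in\Lambda$ and $j>m$. By (2.6), $Q_j$ is constant along the orbit of $S$, so it equals $Q_j(\pm E_m)=0$. By Lemma 3.4, $w_j=0$ at any point of this orbit close enough to $\pm E_m$. Since (2.4) is invertible, $w_j=0$ at $S$ as well. So $v$ and $p$ lie in the span of $e_1,\dots,e_m$, and
$$\lambda_m=Y\le(v^TAv)^{1/2}J^{1/2}\le\lambda_m.$$
Equality forces $v=\pm e_m$ and $p=v$. Hence $\Lambda\subset\{E_m,-E_m\}$. Both points are fixed by $T$, so $\|S_{k+1}-S_k\|\to0$, and the sequence converges. ∎

We can now answer the question of the introduction.

**Theorem 3.6** *Under Assumption A, Algorithm 1 does not terminate and $\alpha_k=1$ for all $k$. There is an index $m$, with $\lambda_m\le J_0$, such that*
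$$\theta_k\to\lambda_m,\qquad \frac{g_k}{\|g_k\|}\to\pm e_m,\qquad \frac{\|d_k+g_k\|}{\|g_k\|}\to0,\qquad \frac{\|g_{k+1}\|}{\|g_k\|}\to1-\lambda_m.\tag{3.8}$$

*Proof* Apply Lemmas 3.1 and 3.5 with $c=LW_0$. Since $W$ does not increase, $\lambda_me^{1-\lambda_m}\le J_0e^{1-J_0}$. Both $\lambda_m$ and $J_0$ are below one, so $\lambda_m\le J_0$. ∎

The limits (3.8) also hold locally for nonquadratic functions.

**Theorem 3.7** *Let $f$ have a Lipschitz continuous Hessian near a stationary point $x^*$. Suppose that $A=\nabla^2f(x^*)$ has simple eigenvalues in $(0,1)$, with unit eigenvectors $e_j$, and that Assumption A(1) holds. If $x_0\ne x^*$ is close enough to $x^*$, then $\alpha_k=1$ for all $k$, $x_k\to x^*$, and (3.8) holds for some $m$.*

*Proof* Here $L=1$ and $S_0\in\mathcal K_{c_0}$, where $c_0=\lambda_ne^{1-\lambda_n}<1$. Fix $c\in(c_0,1)$.

Suppose that $S_k\in\mathcal K_c$ and that $\|x_k-x^*\|$ is small. Then $\|d_k\|=O(\|g_k\|)$. Since (3.2) holds with a uniform margin on $\mathcal K_c$, the unit step is accepted. It decreases $f$ by at least $\delta_1\|g_k\|^2$, which is at least a fixed fraction of $f(x_k)-f(x^*)$. Moreover, $g_{k+1}=g_k+Ad_k+O(\|g_k\|^2)$, so
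$$\|S_{k+1}-TS_k\|+|\theta_{k+1}-J_k|=O(\|x_k-x^*\|).$$
The function $J$ is bounded away from one on $\mathcal K_c$, which contains $TS_k$. Hence $J_{k+1}<1$.

By induction, $\|x_k-x^*\|$ is at most $\|x_0-x^*\|$ times a fixed geometrically decreasing sequence, and $W_k\le c_0+O(\|x_0-x^*\|)\le c$. Thus all states remain in $\mathcal K_c$, and Lemma 3.5 applies. ∎

## 4 Rate of convergence

We return to the quadratic case and suppose that Assumption A holds. Replacing $x_0$ by $-x_0$ if necessary, we have $S_k\to E_m$. Since $\lambda_m\le J_0<\lambda_n$, we have $m<n$. No pair $w_{k,j}$ vanishes, because (2.4) is invertible. We keep the notation of (3.6) and (3.7), and write $\Delta$ for the forward difference in $k$.

**Lemma 4.1** *For $j<m$, the pair $w_{k,j}$ tends to zero geometrically. For $j>m$,*
$$r_{k,j}^2=\frac{4q^2}{\lambda^2\sigma_j^2\,k}+O\Bigl(\frac{\log k}{k^2}\Bigr).\tag{4.1}$$

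*Proof* Let $j<m$, and expand $w_{k,j}$ in the eigenvectors of $T_j$. If the expanding component were at least as large in modulus as the contracting one at some large $k$, then by (3.6) it would remain so and would grow. This contradicts $w_{k,j}\to0$. So the contracting component dominates for large $k$, and it decays geometrically.

From now on $j,l>m$ and $k$ is large. By Lemma 3.4, the numbers $Q_j$ are positive. Put $\Sigma=\sum_{j>m}Q_j$ and $\mathcal R=\Sigma^2+\chi^k$. Here $\chi\in(0,1)$ is chosen so that the pairs with index below $m$ are $O(\chi^k)$. Then $\varepsilon^2=O(\mathcal R)$.

We first record an averaging identity. Let $\Gamma(\psi)$ be a trigonometric polynomial with mean $\bar\Gamma$ whose nonconstant terms involve only the angles $2\psi_j$, $4\psi_j$ and $2\psi_j\pm2\psi_l$ with $j\ne l$. None of $2\phi_j$, $4\phi_j$, $2\phi_j\pm2\phi_l$ is a multiple of $2\pi$. Hence
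$$\Gamma(\psi)-\bar\Gamma=\tilde\Gamma(\psi+\phi)-\tilde\Gamma(\psi)$$
for some trigonometric polynomial $\tilde\Gamma$. Since $Q_l^+=Q_l(1+O(\varepsilon))$ and $\psi^+=\psi+\phi+O(\varepsilon)$, we obtain
$$Q_l\Gamma(\psi)=\bar\Gamma Q_l+\Delta\bigl(Q_l\tilde\Gamma(\psi)\bigr)+O(\mathcal R).\tag{4.2}$$

By (3.7), $P_j=r_j^2\pi_j(\psi_j)$, where
$$\pi_j(\psi)=\frac{1-q\cos\phi_j+\operatorname{Re}\bigl((1-qe^{i\phi_j})e^{2i\psi}\bigr)}{2\lambda_j}.$$
The formula for the trace of $T_j$ gives
$$1-q\cos\phi_j=\lambda(2+\sigma_j)/2,\qquad |1-qe^{i\phi_j}|^2=\lambda\lambda_j.\tag{4.3}$$
The numbers $P_1,\dots,P_n$ sum to one, so $Y=\lambda+\sum_{l'=1}^n\sigma_{l'}P_{l'}$. Combining (2.3), (2.6) and Lemma 3.4, we get
$$\Delta\log Q_j=-\frac\lambda{\kappa_j}\,\pi_j(\psi_j+\phi_j)\sum_{l>m}\frac{\sigma_lQ_l}{\kappa_l}\bigl(\pi_l(\psi_l+\phi_l)-\pi_l(\psi_l)\bigr)+O(\mathcal R).$$
The mean of $\pi_j(\psi_j+\phi_j)\bigl(\pi_l(\psi_l+\phi_l)-\pi_l(\psi_l)\bigr)$ is zero for $l\ne j$. For $l=j$ it is $\lambda\sin^2\phi_j/(4\lambda_j)$, by (4.3).

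Applying (4.2) and absorbing the differences into $\log Q_j$, we find sequences $I_j=Q_je^{O(\Sigma)}$ such that
$$\Delta\log I_j=-a_jI_j+O(\mathcal R),\qquad a_j=\frac{\lambda^2\sigma_j^2}{4q^2\kappa_j}.\tag{4.4}$$
The sum $\Xi=\sum_{j>m}I_j$ tends to zero. By (4.4), it satisfies $\Xi^+\le(1+C\chi^k)\Xi-a\Xi^2$ for some $C,a>0$. Taking reciprocals shows that $\Xi=O(1/k)$. Hence $\mathcal R=O(k^{-2})$, and (4.4) becomes
$$\frac1{I_j^+}=\frac{1+O(k^{-2})}{I_j}+a_j+O(k^{-1}).$$
This gives first $1/I_j=O(k)$, and then $1/I_j=a_jk+O(\log k)$. Now (4.1) follows from Lemma 3.4. ∎

**Theorem 4.2** *Let Assumption A hold, let $m$ be the index in Theorem 3.6, and define $\nu$ by (1.2). Then*
$$\theta_k=\lambda_m+O(k^{-1}),\qquad \frac{\|d_k+g_k\|}{\|g_k\|}=O(k^{-1/2}),$$
*and there is a constant $C>0$ such that*
$$\|g_k\|=(C+o(1))\,(1-\lambda_m)^k\,k^{-\nu}.$$

*Proof* Lemma 4.1 gives $\varepsilon_k=O(1/k)$, which proves the first two statements.

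The $m$th component of the gradient satisfies $g_{k+1,m}/g_{k,m}=1-\lambda p_m/v_m$, and
$$\frac{p_m}{v_m}=\frac{1-\sum_{j\ne m}P_j}{1-\sum_{j\ne m}v_j^2}=1+\sum_{j>m}r_j^2\bigl(\cos^2\psi_j-\pi_j(\psi_j)\bigr)+O(k^{-2}).$$
By (4.3), the mean of $\cos^2\psi-\pi_j(\psi)$ is $(2-\lambda)\sigma_j/(4\lambda_j)$. Using (4.1) and (4.2), we obtain a sequence $\Theta_k=O(1/k)$ such that
$$\begin{aligned}
\Delta\log g_{k,m}&=\log q-\frac\lambda q\sum_{j>m}\frac{(2-\lambda)\sigma_j}{4\lambda_j}\cdot\frac{4q^2}{\lambda^2\sigma_j^2k}+\Delta\Theta_k+O\Bigl(\frac{\log k}{k^2}\Bigr)\\
&=\log q-\frac\nu k+\Delta\Theta_k+O\Bigl(\frac{\log k}{k^2}\Bigr).
\end{aligned}$$
Summing over $k$ and using $g_{k,m}/\|g_k\|\to1$ completes the proof. ∎

For example, if $A=\operatorname{diag}(1/2,1)$ and both components of $g_0$ are nonzero, then $\|g_k\|\sim C\,2^{-k}k^{-3}$.

The leading term of (4.1) is small only when $k$ is large compared with $q^2(\lambda\sigma_j)^{-2}$. Theorem 4.2 therefore says nothing about the early iterations, and it does not conflict with the experiments in [16].

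## 5 The limit eigenvalue and an example

Since $\lambda_m\le J_0$, we have $m=1$ whenever $J_0<\lambda_2$. To treat other starts, we allow any initial direction with $g_0^Td_0=-\|g_0\|^2$. This describes, for instance, an iteration that enters a region where $f$ is quadratic. Lemmas 3.1 and 3.5 still give (3.8) for every $S_0\in\mathcal U$.

**Theorem 5.1** *Under Assumption A(1), the limits (3.8) hold with $m=1$ for almost every initial state in $\mathcal U$.*

*Proof* We may assume that $\mathcal U$ is nonempty, so $\lambda_1<1$. The manifold $\mathcal M$ is connected and has dimension $2n-2$. The map $T$ is analytic outside the set
$$\{(v,A^{-1}v):\|v\|=1,\ v^TA^{-1}v=1\}.$$
This algebraic set has dimension at most $n-2$, so its complement is connected. By (3.6), the Jacobian determinant of $T$ at $E_1$ is one. It is therefore nonzero almost everywhere, and preimages of null sets under $T$ are null.

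At a point $\pm E_m\in\mathcal U$ with $m>1$, the map $T$ is a local diffeomorphism, and the block $T_1$ in (3.6) has an eigenvalue larger than one. By the center-stable manifold theorem [12, Theorem III.7], the points whose forward orbits stay in a small neighborhood of this fixed point lie in a $C^1$ submanifold of positive codimension. Every orbit converging to the fixed point starts in one of countably many preimages of that null set. ∎

The states with $d_0=-g_0$ form a null subset of $\mathcal M$. Theorem 5.1 thus leaves open whether $m=1$ for almost every $x_0$ in Algorithm 1 when $n\ge3$.

Finally, we show that the sufficient condition $\lambda_n\le1$ cannot be relaxed to $\lambda_n\le1+a$ for any $a>0$, even if all steps are unit steps.

**Theorem 5.2** *Let $A=\operatorname{diag}(1-a,1+a)$ with $0<a\le0.01$, and let $\delta_1+\delta_2\le2/5$. For some $x_0$, Algorithm 1 takes unit steps forever, but $g_k/\|g_k\|$ does not tend to either coordinate axis.*

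*Proof* For every start we have $LW_0\le1.01$ and $s_0\le1.01$. The function $h$ exceeds $1.01$ on $[1.02,3.11]$. Hence (3.1) and Lemma 2.1 give $s_k<1.02$ by induction, and (3.2) holds at every step.

Suppose that $b_k=0$ for a first index $k$. Then $J_k=Y_k=1$, so $W_k=1\ge W_0$. Lemma 2.1 gives $J_0=\dots=J_k=1$. The case $k=0$ is impossible, since $1$ is not an eigenvalue. The case $k\ge1$ is impossible because $J_0=1$ gives $J_1=1-a^2$ by direct calculation. So no start leads to termination.

Identify $S$ with $-S$. Then $E_1$ and $E_2$ are fixed points of $T$. If $\{m,j\}=\{1,2\}$, then near $E_m$ we have
$$\lambda_m\log\frac{W}{W(E_m)}=\lambda_jp_j^2+\lambda_mv_j^2-2\lambda_1\lambda_2v_jp_j+O(\|w_j\|^4).$$
The quadratic form is positive definite because $\lambda_1\lambda_2<1$. Thus both fixed points are strict local minimizers of $W$. By Lemma 2.1, they have disjoint open neighborhoods $N_1$ and $N_2$ that $T$ maps into themselves.

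The sets of unit vectors $v_0$ for which the orbit of $(v_0,v_0)$ enters $N_1$ or $N_2$, respectively, are open, disjoint and nonempty. They cannot cover the circle. Take $v_0$ in neither set. If $v_k$ tended to a coordinate axis, then $Ap_k=v_k-b_kv_{k+1}$ and $v_k^Tp_k=1$ would give $p_k-v_k\to0$. The orbit would then enter $N_1$ or $N_2$, a contradiction. ∎
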